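\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbf{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\Large\bf The likelihood ratio test of independence against\\
totally positive bivariate copula densities:\\[2pt]
normal limit and optimal rate}
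\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Key Words: boundary problem; empirical copula; empirical likelihood;
duality; total positivity; minimax testing; Wilks phenomenon.

\vskip 3mm
\noindent{\bf Abstract.} Independence lies on the boundary of many parametric
copula families. We drop the parametric assumption and study the empirical
likelihood ratio statistic for independence against total positivity of order
two (TP$_2$), for an i.i.d.\ bivariate sample with unknown continuous marginals.
Under independence, we prove that its mean and its variance are asymptotic to
constant multiples of $\log^2 n$, and that it is asymptotically normal when
centred at its mean. We then prove that the test attains any prescribed power
below one, uniformly over all TP$_2$ copula densities whose squared Hellinger
distance to independence exceeds a large multiple of $(\log n)/n$. No test does
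so for a small multiple, even if the marginals are known. The densities need not
be smooth or bounded, and the test has no tuning parameter.

\section{Introduction and motivations}

Let $(X_{1k},X_{2k})$, $k=1,\ldots,n$, be independent copies of a pair with
continuous marginal distribution functions $F_1,F_2$ and copula $C$. Write
$I:=(0,1)^2$ and $\Pi(u,v):=uv$. We identify a copula with the measure that it
defines. The marginals are unknown, and the hypothesis to be tested is
$\mathscr H_0:C=\Pi$.

In the Gumbel, Clayton and Joe families, among many others, $\Pi$ corresponds to
a boundary value of the parameter. Likelihood ratio statistics then lose their
$\chi^2$ limit; see \citet{SL} and \citet{BKb}. To recover a standard limit,
\citet{BKa} proposed to enlarge the model to signed measures and to use the dual
form of the $\chi^2$-divergence. They sought a test with a simple null law in any
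parameter dimension, together with a rule for the sample size. They also pointed
out that their procedure is tied to the family chosen.

Most of these families stop at $\Pi$ because they describe positive dependence
only. A function $c\geq0$ is \emph{totally positive of order two} (TP$_2$) if
\begin{equation}\label{tp2}
c(u,v)\,c(u',v')\geq c(u,v')\,c(u',v)\qquad\text{whenever } u<u',\ v<v'.
\end{equation}
Every Archimedean copula generated by a Laplace transform has a TP$_2$ density.
This covers the three families above and several two-parameter families. The
Gaussian and Farlie--Gumbel--Morgenstern copulas with a nonnegative parameter also
have TP$_2$ densities; see \citet{Joe}. We therefore take (\ref{tp2}) itself as
the model. At $\Pi$ all of its infinitely many constraints are active, and
enlarging the model does not help, since the linear span of the admissible
log-densities is the saturated model. We ask whether the likelihood ratio still
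has a standard limit, and how many observations it costs not to know the family.

For a contingency table of fixed size, the likelihood ratio statistic has a
chi-bar-square limit; see \citet{DKR}, \citet{DF} and \citet{AC}. \citet{CT}
treat two continuous samples. With two continuous marginals, the table has $n^2$
cells for $n$ observations, and these results do not apply. \citet{MD} define and
compute the corresponding maximum empirical likelihood estimator, and
\citet{HMRR} obtain rates of estimation under TP$_2$. The closest limit theorem
known to us is univariate: \citet{GP} show that a quadratic statistic of the
Grenander estimator is asymptotically normal under uniformity, with centring and
variance of order $\log n$. For cones in the Gaussian sequence model,
\citet{GNP} prove normality under the null hypothesis, and \citet{WWG} show that
the likelihood ratio test is minimax for some cones and not for others. Minimax
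rates for testing independence over smoothness classes are polynomially slower
than the parametric rate; see \citet{BKS}. We know of no published null law or
minimax testing rate for the model (\ref{tp2}) with two continuous marginals.

We obtain both. Let $\T_n$ be twice the logarithm of the empirical likelihood
ratio. There are absolute constants $\kappa,\sigma>0$ such that, under
$\mathscr H_0$,
\[
\EE\T_n\sim2\kappa\log^2n,\qquad
\frac{\T_n-\EE\T_n}{\sqrt2\,\sigma\log n}\stackrel{d}{\longrightarrow}N(0,1).
\]
Moreover, the minimax separation rate over TP$_2$ copula densities, in Hellinger
distance, is exactly of order $\sqrt{(\log n)/n}$, and $\T_n$ attains it. Thus a
single rank test needs at most a logarithmic factor more observations than the
Neyman--Pearson test that knows both the copula and the marginals.

The main difficulty comes from the corner rectangles of $I$ which contain only a
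few observations. There the likelihood is not approximately quadratic and the
data are not approximately Gaussian. There are about $\log n$ essentially
different such rectangles, which is also the order of the standard deviation of
$\T_n$, so they cannot be discarded. We write $\T_n$ as an entropy minimization
above the empirical copula. We show that this problem is subadditive in its set
of constraints, and that it separates into a Gaussian part and a boundary layer
of small variance. Subadditivity is deduced from the correlation inequality of
\citet{JLL} for the Bruhat order. In a related problem, \citet{CM} found that two
random permutations are comparable in that order with probability
$\exp(-\Theta(\log^2n))$.

Section \ref{sec2} defines the statistic and gives its dual form. Section
\ref{sec3} states the limit law and the results on power, and Section \ref{sec4}
concludes. All proofs are in the Appendix.

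\section{The likelihood ratio through duality}\label{sec2}

Let $R_k$ and $S_k$ be the ranks of $X_{1k}$ and $X_{2k}$. Following \citet{MD},
we consider the laws which put mass $q_{ij}/n^2$ at the pair formed by the $i$-th
and $j$-th marginal order statistics. Among product laws the likelihood is
maximal at $q\equiv1$. The likelihood ratio statistic is therefore
\begin{equation}\label{Tn}
\T_n:=2\max\Big\{\sum_{k=1}^n\log q_{R_kS_k}:\ (q_{ij})\text{ is TP}_2,\
\sum_{i,j=1}^nq_{ij}=n^2\Big\}.
\end{equation}
It depends on the ranks only. Let $I_n:=\{1/n,\ldots,(n-1)/n\}^2$, and let
\[
C_n(u,v):=\frac1n\sum_{k=1}^n\one\{R_k\leq nu,\ S_k\leq nv\},\qquad (u,v)\in I_n,
\]
be the empirical copula. The grid $I_n$ divides $I$ into $n^2$ \emph{cells}. For a
copula $Q$ with density $q$, and for $A\subset I$, put
\begin{equation}\label{Lam}
\mathscr E(Q):=2n\int_I\varphi(q),\qquad
\Lambda(A):=\min\{\mathscr E(Q):\ Q\geq C_n\text{ on }A\cap I_n\},
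\end{equation}
where $\varphi(x):=x\log x-x+1$. Integrals with no measure indicated are taken
with respect to Lebesgue measure.

\begin{proposition}\label{dual}
The following statements hold for every value of the ranks.
\begin{enumerate}
\item[(a)] The minimum in (\ref{Lam}) is attained at a unique copula. Its density
is constant on cells and TP$_2$.
\item[(b)] $\T_n=\Lambda(I)$.
\item[(c)] $\Lambda(A)\leq\Lambda(A\cup A')\leq\Lambda(A)+\Lambda(A')$ for all
$A,A'\subset I$.
\end{enumerate}
\end{proposition}

Part (b) is a constrained form of the dual representation of divergences; see
\citet{BrK}. It says that $\T_n/(2n)$ is the least mutual information of a copula
lying above the empirical copula.

We next define the constants $\kappa$ and $\sigma$. To $z=(u,v)\in I$ we attach
the coordinates $x=\log\{u/(1-u)\}$ and $y=\log\{v/(1-v)\}$, and we use the
distance $|z-z'|:=|x-x'|+|y-y'|$. A \emph{box} is a unit square of the integer
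lattice in the coordinates $(x,y)$. For $p=(p_1,p_2)\in I$, set
\[
a(z):=u(1-u)v(1-v),\qquad
e_z(p):=\frac{(\one\{p_1\leq u\}-u)(\one\{p_2\leq v\}-v)}{\sqrt{a(z)}}.
\]
A direct calculation gives $\int_Ie_ze_{z'}=K(z,z'):=e^{-|z-z'|/2}$. For a
continuous function $g$ on a compact set $A\subset I$, define
\begin{equation}\label{Gam}
\Gamma(g,A):=\max_\mu\Big\{2\int g\,d\mu-\iint K\,d\mu\,d\mu\Big\},
\end{equation}
where $\mu$ ranges over the finite positive measures on $A$. In this definition a
union of boxes is replaced by its closure. The functional $\Gamma$ is the dual
form of the analogue of (\ref{Lam}) for the $\chi^2$-divergence on signed
measures. Finally, let $\G$ be the continuous centred Gaussian field with
covariance $K$. It is stationary in $(x,y)$.

\begin{proposition}\label{gauss}
There are constants $\kappa\in(0,\infty)$ and $\sigma^2\in[2\kappa,4\kappa]$ with
the following property. Let $A_m$ be a union of $|A_m|<\infty$ boxes, of which
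$o(|A_m|)$ touch its boundary as $m\to\infty$. Then
\[
\frac{\EE\,\Gamma(\G,A_m)}{|A_m|}\to\kappa,\qquad
\frac{\Var\Gamma(\G,A_m)}{|A_m|}\to\sigma^2,
\]
and the standardized variable $\Gamma(\G,A_m)$ converges in law to $N(0,1)$.
\end{proposition}

\section{A test based on $\T_n$}\label{sec3}

The first theorem gives the behaviour of the statistic under the null hypothesis.

\begin{theorem}\label{null}
Assume that the marginals are continuous and that $\mathscr H_0$ holds. Then, as
$n\to\infty$,
\[
\frac{\EE\T_n}{\log^2n}\to2\kappa,\qquad
\frac{\Var\T_n}{\log^2n}\to2\sigma^2,\qquad
\frac{\T_n-\EE\T_n}{\sqrt2\,\sigma\log n}\stackrel{d}{\longrightarrow}N(0,1).
\]
\end{theorem}

Let $t_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\T_n$ under $\mathscr H_0$. It
does not depend on the marginals, and the critical region
$\{\T_n>t_{n,\alpha}\}$ has level $\alpha$. For a copula $C$ with density $c$, let
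$H^2(C):=\int_I(\sqrt c-1)^2$.

\begin{theorem}\label{power}
For each $\alpha\in(0,1)$ there is a constant $M_\alpha$ such that, for all
$n\geq2$, all continuous marginals and all copulas $C\neq\Pi$ with a TP$_2$
density,
\[
\PP_C(\T_n\leq t_{n,\alpha})\leq M_\alpha\Big(\frac{\log n}{nH^2(C)}\Big)^{1/2}.
\]
\end{theorem}

No procedure can remove the logarithm.

\begin{theorem}\label{lower}
Let $0<\alpha<\beta<1$, and suppose that the marginals are known to be uniform.
There is $\gamma>0$ such that, for all large $n$, every test of $\mathscr H_0$ of
level $\alpha$ has power at most $\beta$ at some copula $C$ with a TP$_2$ density
and $H^2(C)\geq\gamma(\log n)/n$.
\end{theorem}

\begin{remark}
Theorem \ref{power} gives a rule for the sample size. For $0<\delta\leq1/2$, the
power is at least $\beta$ at every TP$_2$ copula density with $H(C)\geq\delta$,
as soon as
\[
n\geq M_{\alpha,\beta}\,\delta^{-2}\log(1/\delta).
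\]
By Theorem \ref{lower}, this order is necessary as $\delta\to0$. A single known
alternative at distance $\delta$ already requires a sample size of order
$\delta^{-2}$.
\end{remark}

\begin{remark}
Put $\varrho:=2\kappa/\sigma^2\in[1/2,1]$. By Theorem \ref{null}, the null law of
$\varrho\T_n$ is asymptotically that of a $\chi^2$ variable with $\varrho\,\EE\T_n$
degrees of freedom. This is a Wilks phenomenon in the sense of \citet{FZZ}. The
model has $(n-1)^2$ interaction parameters, but its effective number of degrees
of freedom is of order $\log^2n$. Since this number grows slowly, in practice
$t_{n,\alpha}$ should be simulated from uniform random permutations.
\end{remark}

\section{Conclusion}\label{sec4}

For bivariate TP$_2$ densities, testing independence does not require a
parametric family. The likelihood ratio statistic of the whole class is
distribution free, has a normal null limit, and attains the minimax rate. This
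rate is the same for known and for unknown marginals.

Some questions remain. We have no closed form for $\kappa$ and $\sigma$. We have
not identified the term of order $\log n$ in $\EE\T_n$, which is why Theorem
\ref{null} is centred at the exact mean. The optimality that we prove concerns
the rate and not the constant. The proofs are specific to dimension two.

\section{Appendix}

We fix some notation, prove the two propositions and some technical lemmas, and
then prove the theorems.

Throughout, $n$ is large, $\ell:=\log n$ and $w:=(\log\ell)^2$. The sign
$\lesssim$ hides constants which depend at most on the fixed exponents displayed.
A quantity is \emph{negligible} if it is $O(\ell^{-m})$ for every $m$. For
instance, $e^{-\varepsilon w}$ is negligible for each $\varepsilon>0$.

Put $\lambda(z):=na(z)$, and call $d(z):=\log\lambda(z)$ the \emph{depth} of $z$.
The function $d$ is $1$-Lipschitz, and $d(z)=\ell-|x|-|y|+O(1)$. The \emph{corner
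rectangle} of $z$ has $z$ and the nearest corner of $I$ as opposite vertices. Its
area lies between $a(z)$ and $4a(z)$. The quadrants of $I$ where $xy>0$ are called
\emph{concordant}, and the other two \emph{discordant}.

For a box $b$ with centre $z_b$, let $\lambda_b:=\lambda(z_b)$. Then $n\Pi(b)$ is
of exact order $\lambda_b$, and $O(\ell+j^-)$ boxes satisfy
$\log\lambda_b\in[j,j+1)$. Hence, for $\theta>0$ and $0\leq t\leq\ell$,
\begin{equation}\label{count}
\sum_{\lambda_b\geq e^t}\lambda_b^{-\theta}+\sum_{\lambda_b\leq e^{-t}}\lambda_b^{\theta}
\lesssim\ell e^{-\theta t}.
\end{equation}
If $Q$ has uniform margins and a density $q$, possibly signed, then
\begin{equation}\label{cdf}
(Q-\Pi)(z)=\sqrt{a(z)}\int e_z\,q.
\end{equation}
For a function $G$ which vanishes on $\partial I$ and has a bounded mixed
derivative, put
\[
[G]:=|G_{uv}|+\frac{|G_u|}{v(1-v)}+\frac{|G_v|}{u(1-u)}+\frac{|G|}{a}.
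\]
A \emph{cut-off} is a function $\chi=\chi_0(d)$, where $\chi_0:\mathbb R\to[0,1]$
is smooth and its first two derivatives are bounded by an absolute constant.
Leibniz's rule, and Hardy's inequality in each variable, give
\begin{equation}\label{hardy}
|(\chi G)_{uv}|\lesssim[G],\qquad\int[G]^2\lesssim\int G_{uv}^2.
\end{equation}

\subsection{Duality and the quadratic problem}

\pf{Proposition \ref{dual}}
(a) Averaging $q$ over the cells leaves $Q$ unchanged on $I_n$, and it strictly
decreases $\mathscr E$ unless $q$ is already constant on cells. We thus minimize a
strictly convex function over a compact polytope. This polytope contains the
copula $\bar C_n$ which spreads mass $1/n$ uniformly over each cell $(R_k,S_k)$.
Suppose that the minimizer has $q_{ij}q_{i'j'}<q_{ij'}q_{i'j}$ with $i<i'$ and
$j<j'$. Move a small mass from each of the cells $(i,j')$, $(i',j)$ to each of the
cells $(i,j)$, $(i',j')$. This preserves the margins, increases $Q$ and decreases
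$\mathscr E$, which is a contradiction.

(b) The constraints are affine and feasible, and the objective is convex,
continuous and coercive on $\{q\geq0\}$. There is therefore no duality gap. As the
conjugate of $\varphi$ is $s\mapsto e^s-1$, we get
\begin{equation}\label{lagr}
\Lambda(A)=2n\sup_f\Big\{\int f\,d\bar C_n-\int(e^f-1)\Big\}.
\end{equation}
Here $f$ is the sum of a function of the row, a function of the column, and a
nonnegative combination of the $e_z$, $z\in A\cap I_n$. For $A=I$, the arrays
$e^f$ are exactly the positive TP$_2$ matrices. Optimizing over an additive
constant in $f$ gives (\ref{Tn}), restricted to positive matrices. The restriction
is harmless. Indeed, a nonzero TP$_2$ matrix $q$ is the limit, as $s\downarrow0$,
of $N_sqN_s$ with $N_s=(s^{(i-j)^2})_{i,j}$, and these matrices are positive and
TP$_2$ by the Cauchy--Binet formula.

(c) The first inequality is clear. For the second we use Theorem 1 of \citet{JLL}:
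if two sets of permutations are both stable under putting an inverted pair of
entries in increasing order, they are positively correlated under the uniform law.

Let $\pi$ be a uniform permutation of $\{1,\ldots,Mn\}$, and let $m_{ij}$ be the
number of $k$ with $\lceil k/M\rceil=i$ and $\lceil\pi(k)/M\rceil=j$. Let $Q^\pi$
be the copula with density $nm_{ij}/M$ on the cell $(i,j)$. For fixed $n$,
Stirling's formula shows that each possible value $Q$ has probability
\[
\frac{(M!)^{2n}}{(Mn)!\prod_{i,j}m_{ij}!}=\exp\{-M\mathscr E(Q)/2+O(\log M)\}.
\]
The number of possible values is polynomial in $M$. The polytope in (a) is
rational, so its rational points are dense in it. Hence, as $M\to\infty$ along the
factorials,
\[
M^{-1}\log\PP(Q^\pi\geq C_n\text{ on }A\cap I_n)\to-\Lambda(A)/2.
\]
Putting an inverted pair in order can only increase $Q^\pi$. The events
associated with $A$ and $A'$ are thus positively correlated, and (c) follows.
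\epf

\begin{lemma}\label{quad}
The maximum in (\ref{Gam}) is attained. Let $\mu$ be a maximizer, and write
$K\mu(z):=\int K(z,z')\,d\mu(z')$ and $g_b:=\sup_{A\cap b}g^+$.
\begin{enumerate}
\item[(a)] $K\mu\geq g$ on $A$, with equality $\mu$-a.e. Moreover
$\mu(b)\leq eg_b$, and
\[
\Gamma(g,A)=\int g\,d\mu=\iint K\,d\mu\,d\mu\leq e\sum_bg_b^2.
\]
\item[(b)] $\Gamma(g,\cdot)$ is monotone and subadditive.
\item[(c)] Let $\tau:A\to I$ and $g'$ satisfy
$|\tau z-z|+|g'(\tau z)-g(z)|\leq\varepsilon_b\leq1$ on each $A\cap b$. Then the
image $\mu'$ of $\mu$ under $\tau$ satisfies
\[
2\int g'\,d\mu'-\iint K\,d\mu'\,d\mu'\geq\Gamma(g,A)-2e\sum_b\varepsilon_bg_b(1+g_b).
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{quad}}
Since $K$ is bounded away from zero on $A\times A$, a maximizer exists by weak
compactness. The first assertion of (a) is the first order condition. If
$\mu(b)>0$, then some $z\in A\cap b$ has $g(z)=K\mu(z)\geq\mu(b)/e$. This gives the
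rest of (a). For (b), split $\mu$ in two and drop the cross term, which is
nonnegative. For (c), let $\varepsilon(z):=\varepsilon_b$ on $b$. Then
$K(\tau z,\tau z')\leq K(z,z')\{1+\varepsilon(z)+\varepsilon(z')\}$. The objective
therefore decreases by at most $2\int\varepsilon(1+K\mu)\,d\mu$, and we apply (a).
\epf

\pf{Proposition \ref{gauss}}
Write $\G(z)=W(e_z)$ for a white noise $W$, and $\Gamma(A):=\Gamma(\G,A)$. The
variables $\sup_b|\G|$ have a common law with Gaussian tails. By Lemma
\ref{quad}(a),
\begin{equation}\label{gmom}
\|\Gamma(A)\|_4\lesssim|A|.
\end{equation}
Let $K_*:=\sum_{(x,y)\in\mathbb Z^2}e^{-(|x|+|y|)/2}$. The measure
$K_*^{-1}\sum_{b\subset A}\G(z_b)^+\delta_{z_b}$ shows that
$\EE\Gamma(A)\geq|A|/(2K_*)$.

We first intersect all sets with the lattice $(2^{-j}\mathbb Z)^2$. The bounds
below are uniform in $j$. They pass to the limit because $\Gamma$ converges in
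$L^2$ as $j\to\infty$, by Lemma \ref{quad}(c) and (\ref{gmom}). For a finite set
$A$ with maximizer $\mu$, the function $P_A:=\int e_z\,d\mu(z)$ is the projection
of a standard Gaussian vector on a polyhedral cone. We have $\Gamma(A)=\|P_A\|^2$,
and the gradient of $\Gamma(A)$ is $2P_A$. Let $\delta:=\EE\Gamma(A)$.
\citet[Theorem 1.1 and Section 1.3]{GNP} prove that
$2\delta\leq\Var\Gamma(A)\leq4\delta$, and that $\Gamma(A)$ is within total
variation distance $8/\sqrt\delta$ of the normal law with the same mean and
variance. It remains only to prove that the two limits exist.

Fix an integer $L$, and tile the plane by squares of side $L+\lceil\sqrt L\rceil$.
In each tile contained in $A=A_m$, keep the lower left square of side $L$. Call
these squares $B_i$. For large $m$ they cover all but $O(L^{-1/2}|A|)$ boxes of
$A$. Put
\[
P:=\sum_iP_{B_i},\qquad\Sigma:=\sum_i\Gamma(B_i),\qquad
\Xi:=\sum_{i\neq i'}\langle P_{B_i},P_{B_{i'}}\rangle\geq0.
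\]
Lemma \ref{quad}(a) and the decay of $K$ give $\EE\Xi\lesssim e^{-\sqrt L/4}|A|$.
The same lemma gives $W(P)\leq\langle P_A,P\rangle$, so that
\[
\|P_A-P\|^2\leq\Gamma(A)-2W(P)+\|P\|^2=\Gamma(A)-\Sigma+\Xi.
\]
By subadditivity and (\ref{gmom}), the right side has mean $O(L^{-1/2}|A|)$. Using
the Gaussian Poincar\'e inequality for the variance, we obtain
\[
|\EE\Gamma(A)-\EE\Sigma|+\Var(\Gamma(A)-\Sigma)\lesssim L^{-1/2}|A|.
\]
The Gaussian covariance identity expresses the covariance of $\Gamma(B_i)$ and
$\Gamma(B_{i'})$ as $4\int_0^1\EE\langle P_{B_i}(W),P_{B_{i'}}(W_s)\rangle\,ds$,
where $W_s$ is a copy of $W$ with correlation $s$. The sum of these covariances
over $i\neq i'$ therefore obeys the same bound as $\EE\Xi$.

By stationarity, every limit point of $\EE\Gamma(A_m)/|A_m|$ is within
$O(L^{-1/2})$ of $\EE\Gamma(B_1)/L^2$. Likewise, every limit point of
$\Var\Gamma(A_m)/|A_m|$ is within $O(L^{-1/4})$ of $\Var\Gamma(B_1)/L^2$. These two
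numbers depend only on $L$, which is arbitrary. Hence both limits exist and do
not depend on the sequence $(A_m)$.
\epf

\subsection{Technical lemmas}

Let $Z_k=(U_k,V_k):=(F_1(X_{1k}),F_2(X_{2k}))$, and let $\hat F_1,\hat F_2$ be the
empirical distribution functions of the $U_k$ and of the $V_k$. Define
\[
\G_n(z):=\frac{\sqrt n\,(C_n-\Pi)(z)}{\sqrt{a(z)}}\quad(z\in I_n),\qquad
\widetilde\G_n(z):=\frac1{\sqrt n}\sum_ke_z(Z_k)\quad(z\in I),
\]
and $\tau(i/n,j/n):=(U_{(i)},V_{(j)})$. Put $\xi_b:=\max_{b\cap I_n}|\G_n|$ and
\[
\rho_b:=\sup_{|z-z_b|\leq2}\Big\{\frac{|\hat F_1(u)-u|}{u(1-u)}+\frac{|\hat F_2(v)-v|}{v(1-v)}\Big\}.
\]
A box with $\lambda_b\geq1$ is \emph{good} if $\xi_b\leq\lambda_b^{1/12}$ and
$|\tau z-z|\leq\lambda_b^{-2/5}$ on $b\cap I_n$.

\begin{lemma}\label{box}
Assume $\mathscr H_0$, and let $m\geq2$ be fixed.
\begin{enumerate}
\item[(a)] If $\lambda_b\geq1$, then $\|\xi_b\|_m\lesssim1$ and
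$\|\rho_b\|_m\lesssim\lambda_b^{-1/2}$. The second bound holds for any copula.
\item[(b)] If $\lambda_b\geq1$, then $\PP(b\text{ is not good})\lesssim\lambda_b^{-m}$.
On a good box,
\[
|\widetilde\G_n(\tau z)-\G_n(z)|\lesssim\lambda_b^{-3/10}.
\]
\item[(c)] $\|\Lambda(b)\|_4\lesssim\min(1,\lambda_b^{1/5})$ for every box. In
particular, $\|\T_n\|_4\lesssim\ell^2$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{box}}
(a) Consider $(C_n-\Pi)(u,v)/\{(1-u)(1-v)\}$. When the rows of the permutation are
revealed in order, it is a martingale in $u$, for all $v$ simultaneously. It is
likewise a martingale in $v$ for the columns. Two applications of Doob's
inequality reduce the bound on $\xi_b$ to one grid point. The number of occupied
cells in a corner rectangle is hypergeometric with mean at most $4\lambda$. It is
dominated in the convex order by a binomial variable with the same mean
\citep[Theorem 4]{Hoe}. This proves the first bound. The second follows in the
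same way from the martingale $(\hat F_1(u)-u)/(1-u)$, since $nu(1-u)\geq\lambda$.

(b) If $|\tau z-z|>\varepsilon$ for some $z\in b\cap I_n$ and $\varepsilon\leq1$,
then $\rho_b\gtrsim\varepsilon$, by the monotonicity of $\hat F_1$ and $\hat F_2$.
The probability bound thus follows from (a) and Markov's inequality. Writing
$\tau z=(u',v')$, we have the identity
\[
\sqrt{a(\tau z)}\,\widetilde\G_n(\tau z)=\sqrt{a(z)}\,\G_n(z)+\sqrt n\,(u-u')(v-v').
\]
If $|\tau z-z|\leq\varepsilon\leq1$, the difference in (b) is therefore
$O(\varepsilon\xi_b+\varepsilon^2\sqrt{\lambda_b})$.

(c) We begin with a crude bound. Suppose that $b$ is discordant, say with closure
$[u_0,u_1]\times[v_0,v_1]$ and $u_1\leq1/2\leq v_0$. Take $z=(u_1,v_0)$, and the
density $1+se_z$ which vanishes on $[0,u_1]\times(v_0,1]$. Its copula equals
$\min(u,v)$ on $b$, and $s^2\leq16a(z)$. Since $\varphi(x)\leq(x-1)^2$, we get
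$\Lambda(b)\lesssim\lambda_b$.

Suppose that $b$ is concordant. By symmetry we may place it in the lower left
quadrant. Let $M:=\max_{b\cap I_n}nC_n$. On $b\cap I_n$, the function $C_n$ jumps
at no more than $M$ abscissae and $M$ ordinates. As copulas are monotone, at most
$(M+1)^2$ of the constraints in $b$ imply all the others. Consider one constraint,
at a point $z$ with $C_n(z)>\Pi(z)$. It is met by the density $q=1+se_z$ which
gives the four rectangles at $z$ the same masses as $\bar C_n$. This density
satisfies $n\int|q-1|\leq4M$ and $q\leq1+M/\lambda(z)$. Now
$\varphi(x)\leq|x-1|(1+\log^+x)$, so Proposition \ref{dual}(c) gives
\[
\Lambda(b)\lesssim M^3\log(2+M/\lambda_b).
\]

If $\lambda_b<1$, every moment of $M$ is $O(\lambda_b)$, and the crude bounds prove
the claim. Let $\lambda_b\geq1$. If $2\xi_b\leq\sqrt{\lambda_b}$, then
$1+2\xi_bn^{-1/2}e_{z_b}$ is a copula density. It is feasible on $b$ by
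(\ref{cdf}), so $\Lambda(b)\leq8\xi_b^2$. Otherwise $\lambda_b$ and $M$ are
$O(\xi_b^2)$, and the crude bounds give $\Lambda(b)\lesssim(1+\xi_b)^8$. In both
cases (a) applies. The bound on $\T_n$ follows by subadditivity and (\ref{count}).
\epf

Let $\mathscr M_t$ be the set of positive measures which are carried by the boxes
with $\lambda_b\geq e^t$ and satisfy $\mu(b)\leq\lambda_b^{1/10}$. Put
\[
f_\mu:=n^{-1/2}\int e_z\,d\mu(z),\qquad J_b:=\sup_{z\in b}\sqrt{a(z)}\,|e_z|\leq1.
\]
The function $e^{f_\mu}$ is TP$_2$, and $f_\mu$ has zero marginal integrals. Below,
$t_0$ denotes a sufficiently large absolute constant.

\begin{lemma}\label{env}
Let $t_0\leq t\leq\ell$. For $0<\theta<1$,
\begin{equation}\label{J}
\sum_{\lambda_b\geq e^t}\lambda_b^{-\theta}J_b\lesssim
\big\{1+\min(\ell,(t-d)^+)\big\}\,e^{-\theta\max(t,d)}\quad\text{on }I.
\end{equation}
Hence $|f_\mu|\leq F$ for all $\mu\in\mathscr M_t$, where $F$ is a constant
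multiple of the right side with $\theta=2/5$. This function satisfies
\begin{equation}\label{F}
F\leq\tfrac1{10}\{1+\min(\ell,d^-)\},\qquad
n\int(F^3e^F+F^4e^{2F})\lesssim\ell e^{-t/5}.
\end{equation}
On the concordant quadrants, $f_\mu\geq-1/10$.
\end{lemma}

\pf{Lemma \ref{env}}
Fix $p\in I$. Say that $u$ \emph{covers} $p_1$ if $p_1\leq u\leq1/2$ or
$1/2<u<p_1$. If it does not, then $|\one\{p_1\leq u\}-u|\leq e^{-|x|}$. Moving a box
horizontally to the axis $x=0$ increases $\lambda_b$, by a factor at most
$e^{|x|}$. The same holds in the second coordinate. Since
$\sum_{x\in\mathbb Z}e^{-(1-\theta)|x|}<\infty$, it suffices to sum
$\lambda_b^{-\theta}$ over the boxes which touch the rectangle spanned by $p$ and
the centre of $I$. These boxes have depth at least $d(p)-O(1)$. The number of them
with depth in $[j,j+1)$, for $j\geq0$, is
$O(1+\min\{\ell,(j-d(p))^+\})$. This proves (\ref{J}).

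Next, $|f_\mu|\lesssim\sum_{\lambda_b\geq e^t}\lambda_b^{-2/5}J_b$, and the first
bound in (\ref{F}) holds for $t_0$ large. For the second we sum over depths $j$.
The integral is at most a constant times
\[
\sum_{j\geq t}\ell\,e^{j-6j/5}+\sum_{j<t}(\ell+j^-)\,e^{j+j^-/5}(1+t-j)^4e^{-6t/5}
\lesssim\ell e^{-t/5}.
\]
Finally, if $p$ is concordant, then $e_z(p)>0$ whenever both coordinates of $z$
cover those of $p$. The negative terms thus reduce to boxes along the two axes,
and their sum is $O(e^{-2t/5})$.
\epf

\begin{lemma}\label{comp}
Let $t_0\leq t\leq\ell$. Let $A$ be the set of grid points of a collection of
boxes, each with $\lambda_b\geq e^t$ and $\xi_b\leq\lambda_b^{1/12}$. Then
$|\Lambda(A)-\Gamma(\G_n,A)|\lesssim\ell e^{-t/5}$.
\end{lemma}

\pf{Lemma \ref{comp}}
Let $\mu$ be the maximizer for $\Gamma:=\Gamma(\G_n,A)$, and let $f:=f_\mu$. By
Lemma \ref{quad}(a), $\mu\in\mathscr M_t$ and $n\int f\,d\bar C_n=n\int f^2=\Gamma$.
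Inserting $f$ in (\ref{lagr}) gives $\Lambda(A)\geq\Gamma-n\int F^3e^F$.

For the reverse bound, let $G(u,v):=\int_0^u\int_0^vf=\sqrt{a/n}\,K\mu$. Then
$\Pi+G\geq C_n$ on $A$. However, $\Pi+G$ may be only a signed measure. Take a
cut-off $\chi$ equal to $0$ on $\{d\leq0\}$ and to $1$ on $\{d\geq1\}$, and put
$Q:=\Pi+\chi G$.

The last three terms of $[G](z)$ are bounded by constant multiples of averages of
$F$. These averages are over the segments from $z$ to the nearest sides of $I$, and
over the corner rectangle of $z$. As $F\lesssim(1+t+d^-)e^{-2t/5}$ and the
logarithm is integrable at zero, $[G]\lesssim te^{-2t/5}$ on $\{0\leq d\leq1\}$. By
(\ref{hardy}), the density of $Q$ is $1+O(te^{-2t/5})$ on this strip. It equals
$1+f$ on $\{d\geq1\}$ and $1$ on $\{d\leq0\}$. So $Q$ is a copula, and it is
feasible on $A$. Since $2\varphi(1+s)=s^2+O(|s|^3)$ for $|s|\leq1/2$,
\[
\mathscr E(Q)\leq\Gamma+O\Big(n\int F^3+\ell t^2e^{-4t/5}\Big).
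\]
We conclude by (\ref{F}).
\epf

The next lemma shows that total positivity turns a bound on the entropy into a
pointwise bound.

\begin{lemma}\label{reg}
Let the copula $Q$ have a TP$_2$ density $q$ which is constant on cells. There is
an absolute constant $\delta_0>0$ such that $[Q-\Pi](z)\lesssim\delta$ for almost
every $z$ at which $\delta:=\{\mathscr E(Q)/\lambda(z)\}^{1/2}\leq\delta_0$.
\end{lemma}

\pf{Lemma \ref{reg}}
Let $N^-$ and $N^+$ be the intervals of length $u(1-u)/2$ to the left and to the
right of $u$. Define $L^-$ and $L^+$ in the same way around $v$. On the four
rectangles $N^\pm\times L^\pm$, the function $a$ is of exact order $a(z)$. For a
corner rectangle $R$, Jensen's inequality gives
$2n\Pi(R)\varphi(Q(R)/\Pi(R))\leq\mathscr E(Q)$. Hence $|Q-\Pi|\lesssim\delta a(z)$
on the four rectangles, and $q$ has mean $1+O(\delta)$ on each of them.

By (\ref{tp2}) and the uniformity of the margins, $Q$ is concave in each variable.
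So $Q_u(u,v')$ lies between the difference quotients over $N^-$ and $N^+$. This
gives $Q_u(u,v')=v'+O(\delta v(1-v))$ for $v'\in L^-\cup L^+$. In particular,
$q(u,\cdot)$ has mean $1+O(\delta)$ on $L^-$ and on $L^+$. The same holds with the
variables exchanged. Integrating (\ref{tp2}) gives
\[
q(u,v)\,Q(N^+\times L^+)\geq\int_{L^+}q(u,\cdot)\int_{N^+}q(\cdot,v),
\]
and the opposite inequality with $L^-$ in place of $L^+$. Thus
$q(u,v)=1+O(\delta)$.
\epf

From now on, $B$ is the union of the boxes which meet $\{d\geq w\}$, and
$Y:=\{d\leq3w\}$. The set $B$ is the Gaussian part, and $Y$ is the boundary layer.

\begin{lemma}\label{glue}
On the event $\{\T_n\leq\ell^{10}\}$, the quantity
$\T_n+\Lambda(B\cap Y)-\Lambda(B)-\Lambda(Y)$ is negligible, uniformly in the ranks.
\end{lemma}

\pf{Lemma \ref{glue}}
The four sets $I$, $B$, $Y$ and $B\cap Y$ contain the zone $O:=\{w\leq d\leq3w\}$.
Let $Q,Q'$ be the minimizers for two of them, and let $G:=\sqrt n\,(Q-Q')$. By
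Proposition \ref{dual} and Lemma \ref{reg}, both $[Q-\Pi]$ and $[Q'-\Pi]$ are
$O(\ell^5\lambda^{-1/2})$ on $O$.

Let $\chi$ be a cut-off which is identically $0$ or identically $1$ on each of
$\{d\leq w\}$ and $\{d\geq3w\}$. Put
\[
Q_1:=(1-\chi)Q+\chi Q',\qquad Q_2:=\chi Q+(1-\chi)Q',\qquad\eta:=(\chi G)_{uv}.
\]
Outside $O$, the densities of $Q_1,Q_2$ are those of $Q,Q'$, possibly exchanged.
Inside $O$ they are $1+O(\ell^5\lambda^{-1/2})$, by (\ref{hardy}). Hence $Q_1$ and
$Q_2$ are copulas. Expanding $\varphi$ on $O$ gives
\begin{equation}\label{swap}
\Big|\mathscr E(Q_1)+\mathscr E(Q_2)-\mathscr E(Q)-\mathscr E(Q')
-2\int_O\eta(\eta-G_{uv})\Big|\leq\varepsilon_n,
\end{equation}
where $\varepsilon_n\lesssim\ell^{15}n\int_O\lambda^{-3/2}\lesssim\ell^{16}e^{-w/2}$
is negligible.

We first show that $Q$ and $Q'$ almost agree in the middle of $O$. The argument is
the hole-filling device of \citet{Wid}. Let $E_j:=\int_{|d-2w|\leq j}[G]^2$, so that
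$E_j\lesssim\ell^{12}$ for $j\leq w$. For $1\leq j\leq w-1$, choose $\chi=1/2$ on
$\{|d-2w|\leq j\}$ and $\chi=0$ on $\{|d-2w|\geq j+1\}$. Then $Q_1$ and $Q_2$ are
feasible for the problems solved by $Q$ and $Q'$ respectively. So (\ref{swap})
gives $2\int_O\eta(\eta-G_{uv})\geq-\varepsilon_n$. On $\{|d-2w|\leq j\}$ the
integrand equals $-\eta^2$. Using both parts of (\ref{hardy}), we obtain
\[
E_j\leq4\int[\chi G]^2\lesssim\int\eta^2\lesssim E_{j+1}-E_j+\varepsilon_n.
\]
Thus $E_j\leq\theta(E_{j+1}+\varepsilon_n)$ for an absolute constant $\theta<1$.
Iterating up to $j=\lfloor w\rfloor-1$ shows that $E_1$ is negligible.

Now choose $\chi=1$ on $\{d\leq2w-1\}$ and $\chi=0$ on $\{d\geq2w+1\}$. The
integral in (\ref{swap}) is then $O(E_1)$. If $(Q,Q')$ are the minimizers for
$(I,B\cap Y)$, then $(Q_1,Q_2)$ are feasible for $(B,Y)$. If $(Q,Q')$ are the
minimizers for $(B,Y)$, then $(Q_1,Q_2)$ are feasible for $(I,B\cap Y)$. The two
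resulting inequalities prove the lemma.
\epf

\begin{lemma}\label{layer}
Under $\mathscr H_0$, every nonrandom $A\subset Y$ satisfies
$\EE\Lambda(A)\lesssim\ell w$ and $\Var\Lambda(A)\lesssim\ell w^5$.
\end{lemma}

\pf{Lemma \ref{layer}}
The first bound follows from subadditivity and Lemma \ref{box}(c). For the second,
remove from $A$ the points with $d<-w$. Then remove those with
$\min\{u(1-u),v(1-v)\}<e^{8w}/n$, which lie in $O(w^2)$ boxes. By Lemma
\ref{box}(c) and (\ref{count}), this changes $\Lambda(A)$ by $O(w^2)$ in $L^2$.
Replacing $\Lambda(A)$ by $\min(\Lambda(A),\ell^{10})$ changes it by $o(1)$ in
$L^2$.

Let $\mathscr R$ be the set of cells in the corner rectangles of the remaining grid
points. The value of $C_n$ at such a point is determined by the number of occupied
cells in its corner rectangle. These rectangles lie in $Y$, and their sides are at
most $2e^{-5w}$. Hence $|\mathscr R|/n\lesssim\ell e^{3w}$, and each row or column
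has at most $4ne^{-5w}$ cells in $\mathscr R$.

We use the coupling bound for Poisson process approximation
\citep[Chapter 10]{BHJ}. Let $(\iota_s)$ be indicators with means $\pi_s$. For each
$s$, let $(\iota^s_{s'})_{s'}$ be defined on the same space, with the law of
$(\iota_{s'})_{s'}$ given $\iota_s=1$. The total variation distance between
$(\iota_s)$ and independent Poisson variables with the same means is then at most
\[
\sum_s\pi_s\Big(\pi_s+\sum_{s'\neq s}\EE|\iota_{s'}-\iota^s_{s'}|\Big).
\]
We apply this to the occupation indicators of the cells of $\mathscr R$. A cell is
forced to be occupied by one transposition. This empties one cell in its row and
one in its column, and fills one further cell. The bound is therefore
\[
O\Big(\frac{|\mathscr R|}n\Big\{\frac1n+e^{-5w}+\frac{|\mathscr R|}{n^2}\Big\}\Big),
\]
which is negligible.

Let $\omega$ be the Poisson configuration on $\mathscr R$. Call it valid if it is
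the trace of a permutation, which fails with negligible probability. Put
$\psi(\omega):=\min(\Lambda_\omega(A),\ell^{10})$ if $\omega$ is valid, and
$\psi(\omega):=0$ otherwise. It suffices to bound $\Var\psi$, which we do by the
Efron--Stein inequality.

The cells whose centre has depth below $-w$ form one block. It is empty except
with negligible probability, so its contribution is negligible. Group the other
cells by the box which contains their centre. This gives $O(\ell w)$ blocks. If
such a centre $p$ lies in the corner rectangle of $z\in A$, then
$|z-p|=d(z)-d(p)+O(1)\leq4w+O(1)$. Resampling a block therefore changes $C_n$ only
on a fixed subset $A'$ of $A$ which is contained in $O(w^2)$ boxes. For a valid
configuration,
\[
0\leq\Lambda(A)-\Lambda(A\setminus A')\leq\Lambda(A'),
\]
and $\Lambda(A\setminus A')$ is not affected by the resampling. Lemma \ref{box}(c)
and the total variation bound show that the mean square change of $\psi$ is
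$O(w^4)$. Summing over the blocks completes the proof.
\epf

\subsection{Proofs of the theorems}

\pf{Theorem \ref{null}}
By \citet{Tus}, the bivariate uniform empirical process can be coupled with a
Brownian bridge so that their uniform distance is $O(\ell^2/\sqrt n)$, outside an
event of probability $O(1/n)$. The function $\sqrt{a(z)}\,e_z$ is a combination of
four indicators of lower left rectangles, with coefficients bounded by one. We
thus obtain a version of $\G$ with $|\widetilde\G_n-\G|\lesssim\ell^2\lambda^{-1/2}$
on $I$, outside that event.

The supremum and the H\"older seminorm of order $1/3$ of $\G$ over a bounded set
have Gaussian tails. So, outside an event of negligible probability, $|\G|\leq\ell$
and $|\G(z)-\G(z')|\leq\ell|z-z'|^{1/3}$ on $\{d\geq0\}$ for $|z-z'|\leq1$. By Lemma
\ref{box}(b), we may also assume that all the boxes of $B$ are good.

It follows that $\max_{B\cap I_n}|\G_n-\G|$ is negligible. Every point of $B$ is
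within distance $O(e^{-w})$ of $B\cap I_n$. Lemma \ref{quad}(c), used in both
directions, shows that $\Gamma(\G_n,B\cap I_n)-\Gamma(\G,B)$ is negligible. By
Lemma \ref{comp} with $t=w-1$, so is $\Lambda(B)-\Gamma(\G,B)$.

We combine this with Lemma \ref{glue}. All the variables involved have $L^4$ norm
$O(\ell^2)$, and $\PP(\T_n>\ell^{10})\lesssim\ell^{-32}$. The exceptional events
therefore contribute $o(1)$ in $L^2$, and
\[
\big\|\T_n-\Gamma(\G,B)-\{\Lambda(Y)-\Lambda(B\cap Y)\}\big\|_2\to0.
\]
By Lemma \ref{layer}, the term in braces has mean $o(\ell^2)$ and variance
$o(\ell^2)$. The set $B$ is of the form $\{|x|+|y|\leq\ell-w+O(1)\}$. It has
$(2+o(1))\ell^2$ boxes, of which $O(\ell)$ touch its boundary. Proposition
\ref{gauss} now gives the three assertions.
\epf

\pf{Theorem \ref{power}}
Put $h:=\sqrt c-1$, $\Delta:=n\int h^2$ and $r:=\sqrt{\ell\Delta}$. After enlarging
$M_\alpha$, we may assume that $n$ is large and that $\Delta\geq\ell$. Write
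$O_1(r)$ for a random variable whose $L^1$ norm is $\lesssim r$. We shall couple the
sample $(Z_k)$ from $C$ with a sample $(Z_k')$ from $\Pi$, with statistic $\T_n'$,
in such a way that
\begin{equation}\label{shift}
\T_n\geq\T_n'+\Delta/2+O_1(r).
\end{equation}
By Theorem \ref{null} and Chebyshev's inequality, $\T_n'=\EE\T_n'+O_1(\ell)$ and
$t_{n,\alpha}\leq\EE\T_n'+O(\ell/\sqrt\alpha)$. The theorem then follows from
(\ref{shift}) by Markov's inequality.

\smallskip\noindent\emph{Step 1: the coupling.}
Let $D:=\{d<0\}$. Collapse $D$ to a single point, and couple the two resulting laws
maximally. Then draw the positions inside $D$ independently, from $C(\cdot\,|D)$
and from $\Pi(\cdot\,|D)$. Do this independently for each $k$. For $g\geq0$
vanishing on $D$, we have
\begin{equation}\label{coup}
\EE\big[\{g(Z_k)+g(Z_k')\}\one\{Z_k\neq Z_k'\}\big]=\int g\,|c-1|.
\end{equation}
Let $F$ be the function of Lemma \ref{env} for $t=t_0$. By (\ref{count}) and
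(\ref{F}), we have $F\leq1/10$ on $D^c$, $\sup F\leq(1+\ell)/10$ and
$n\int_D(1+F^2)\lesssim\ell$.

\smallskip\noindent\emph{Step 2: the fit to the null sample.}
In this step all objects refer to $(Z_k')$. Let $A$ be the set of grid points of
the good boxes with $\lambda_b\geq e^{t_0+2}$. By Lemma \ref{box}(b), (c), the
Cauchy--Schwarz inequality and (\ref{count}), the sum of $\Lambda(b)$ over all other
boxes is $O_1(\ell)$. Subadditivity and Lemma \ref{comp} give
$\T_n'\leq\Gamma(\G_n,A)+O_1(\ell)$.

Let $\mu$ be the image under $\tau$ of the maximizer for $\Gamma(\G_n,A)$. Mass moves
only between neighbouring boxes, so $\mu\in\mathscr M_{t_0}$. We apply Lemma
\ref{quad}(c) with $g'=\widetilde\G_n$, $\varepsilon_b\lesssim\lambda_b^{-3/10}$ and
$g_b\leq\lambda_b^{1/12}$. The function $f:=f_\mu$ then satisfies
\begin{equation}\label{fit}
2\sum_kf(Z_k')-n\int f^2\geq\T_n'+O_1(\ell).
\end{equation}
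It depends on $(Z_k')$ only.

\smallskip\noindent\emph{Step 3: a candidate for the alternative sample.}
Consider the array
\[
q_{kl}:=\min\{1,e/\sqrt{c(Z_k)}\}\ \big(\sqrt c\,e^f\big)(U_k,V_l).
\]
Once its rows and columns are ordered it is TP$_2$, because the first factor
depends on the row only. Normalizing it in (\ref{Tn}) and using $\log s\leq s-1$,
we get $\T_n/2\geq\sum_k\log q_{kk}-n^{-1}\sum_{k,l}(q_{kl}-1)$. Put
\[
\psi:=\min(1,\log\sqrt c),\qquad\U(g):=\frac1n\sum_{k\neq l}g(U_k,V_l).
\]
Expanding $(1+h)e^f-1$, we obtain
\begin{align}
\T_n/2\geq{}&\sum_k\psi(Z_k)-\U(h)+\sum_kf(Z_k)-\U(hf)-\U(f+f^2/2)\nonumber\\
&-\U(|h|F^2e^F+F^3e^F)-\frac en\sum_ke^{F(Z_k)}.\label{cand}
\end{align}
As in \citet[Section 5]{Hoe}, $\U(g)/(n-1)$ is an average, over the orderings of
the sample, of means of $g$ at $\lfloor n/2\rfloor$ independent points with law
$\Pi$. Since $\int h=-H^2(C)/2$, this gives $-\U(h)=\Delta/2+O_1(r)$. The pointwise
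inequalities $c\psi\geq(c-1)/2$ and $c\psi^2\lesssim h^2$ show that $\sum_k\psi(Z_k)$
has nonnegative mean and variance $O(\Delta)$. The first term on the second line of
(\ref{cand}) is $O_1(r)$, by (\ref{F}) and the Cauchy--Schwarz inequality. So is
the last term, because
\begin{equation}\label{diag}
\int ce^F\leq2\int e^F+2H^2(C)\sup e^F\lesssim1+n^{1/10}H^2(C)\lesssim r.
\end{equation}

Let $\nu:=\hat F_1\otimes\hat F_2$ be the product of the empirical marginals of
$(Z_k)$. By (\ref{diag}), $\U(f+f^2/2)=n\int(f+f^2/2)\,d\nu+O_1(r)$. In the rest of
the proof, sums over $b$ which involve $\mu$ run over $\lambda_b\geq e^{t_0}$. By
Lemma \ref{box}(a),
\[
n\Big|\int f\,d\nu\Big|\lesssim\sum_b\lambda_b^{1/10+1/2}\rho_b^2=O_1(\ell).
\]
For $u\leq u'$,
\[
\int(\one\{s\leq u\}-u)(\one\{s\leq u'\}-u')\,d\hat F_1(s)
=u(1-u')\Big\{1+\frac{\hat F_1(u)-u}u-\frac{\hat F_1(u')-u'}{1-u'}\Big\}.
\]
Hence $\int e_ze_{z'}\,d\nu\leq K(z,z')(1+\rho_b+\rho_{b'})^2$ for $z\in b$ and
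$z'\in b'$. Since $\sum_{b'}K(z_b,z_{b'})\lambda_{b'}^{1/10}\lesssim\lambda_b^{1/10}$,
it follows that
\[
n\int f^2\,d\nu-n\int f^2\lesssim\sum_b\lambda_b^{1/5}(\rho_b+\rho_b^2)=O_1(\ell).
\]
Thus (\ref{cand}) reduces to
\begin{equation}\label{cand2}
\T_n/2\geq\frac\Delta2+\sum_kf(Z_k)-\U(hf)-\frac n2\int f^2+O_1(r).
\end{equation}

\smallskip\noindent\emph{Step 4: the region $D^c$.}
As $f$ is random, we need a bound which is uniform over $\mathscr M_{t_0}$. Let
$(\zeta_k,\omega_k)$ be at most $n$ i.i.d.\ pairs in $I\times\mathbb R$, such that
$\EE\,\omega_1^2g(\zeta_1)\leq\int_{D^c}g\,|c-1|$ for all $g\geq0$. We claim that
\begin{equation}\label{max}
\EE\sup_{\mu\in\mathscr M_{t_0}}\Big|\sum_k\{\omega_kf_\mu(\zeta_k)
-\EE\,\omega_kf_\mu(\zeta_k)\}\Big|\lesssim r.
\end{equation}
The subgraph of $e_z$ is a union of four products of a rectangle and a half-line.
The functions $(\zeta,\omega)\mapsto\omega e_z(\zeta)$ therefore form a VC-subgraph
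class of bounded index. For such a class, the expected supremum of the empirical
process is at most a constant times the $L^2$ norm of the envelope
\citep[Lemma 2.6.18, Theorems 2.6.7 and 2.14.1]{VW}. We apply this to each box, and
then use the Cauchy--Schwarz inequality, (\ref{count}) and (\ref{J}). The left
side of (\ref{max}) is at most a constant times
\begin{align*}
\sum_b\lambda_b^{1/10}\Big(\frac n{\lambda_b}\int_{D^c}J_b|c-1|\Big)^{1/2}
&\leq\Big(\sum_b\lambda_b^{-1/10}\Big)^{1/2}
\Big(n\int_{D^c}\sum_b\lambda_b^{-7/10}J_b|c-1|\Big)^{1/2}\\
&\lesssim\Big(\ell\,n\int_{D^c}\lambda^{-7/10}(2|h|+h^2)\Big)^{1/2}.
\end{align*}
Since $n\int_{D^c}\lambda^{-7/5}\lesssim\ell\leq\Delta$, this is $O(r)$, which proves
(\ref{max}).

By (\ref{coup}), the bound (\ref{max}) applies to $\zeta_k=Z_k$ with
$\omega_k=\one\{Z_k\neq Z_k',\,Z_k\notin D\}$, and likewise to $Z_k'$. Since
$h^2\leq|c-1|$, it also applies to uniform points $\zeta_k$ with
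$\omega_k=(h\one_{D^c})(\zeta_k)$, and hence, by averaging, to $\U(hf\one_{D^c})$. On
$D$ we have $\sum_k(F\one_D)(Z_k')=O_1(\ell)$ and $\U(|h|F\one_D)=O_1(r)$. Altogether,
\begin{equation}\label{split}
\sum_kf(Z_k)-\U(hf)=\sum_kf(Z_k')+n\int_{D^c}f\,(c-1-h)+\sum_k(f\one_D)(Z_k)+O_1(r).
\end{equation}
A copula with a TP$_2$ density is concave in each variable, so $C\geq\Pi$. By
(\ref{cdf}), $\int_If\,(c-1)\geq0$. Also $c-1-h=(c-1)/2+h^2/2$, and $|f|\leq1/10$ on
$D^c$. Hence
\begin{equation}\label{bulk}
n\int_{D^c}f\,(c-1-h)\geq-\frac n2\int_Df^+c-\frac\Delta{20}-O(\ell).
\end{equation}

\smallskip\noindent\emph{Step 5: the region $D$.}
The first term on the right of (\ref{bulk}) may be large, but the observations in
$D$ compensate for it. Let $M$ be their number and let
$m:=\EE M\leq2\Delta+O(\ell)$. We may assume that $m>0$. Put
$s:=m^{-1}n\int_Df^+c\leq\sup F$ and $\Sigma:=\sum_k(f^+\one_D)(Z_k)$. Given $(Z_k')$
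and $M$, the variable $\Sigma$ has mean $Ms$ and variance at most $Ms\sup F$. We use
the inequality $(x-y)^+\leq x^2/(4y)$, valid for $y>0$. It gives
\[
\EE\big(\tfrac34Ms-\Sigma\big)^+\leq\sup F,\qquad
\EE\big(\tfrac12m-\tfrac34M\big)^+\leq1.
\]
Therefore $\Sigma\geq\frac n2\int_Df^+c+O_1(\ell)$.

It remains to bound $\sum_k(f^-\one_D)(Z_k)$. By Lemma \ref{env}, the concordant
quadrants contribute at most $M/10\leq\Delta/5+O_1(r)$. Since $C\geq\Pi$, a
discordant corner rectangle has no more mass under $C$ than under $\Pi$. So
$nC(b)\lesssim\lambda_b$ for every discordant box. By (\ref{F}) and (\ref{count}),
these quadrants contribute $O_1(\ell)$.

Inserting these bounds and (\ref{bulk}) in (\ref{split}), we find
\[
\sum_kf(Z_k)-\U(hf)\geq\sum_kf(Z_k')-\Delta/4+O_1(r).
\]
Together with (\ref{cand2}) and (\ref{fit}), this proves (\ref{shift}).
\epf

\pf{Theorem \ref{lower}}
We use the second moment method for a mixture of alternatives, as in \citet{IS} and
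\citet{WWG}. Let $\mathscr L$ be the set of points with integer coordinates
$|x|,|y|\leq\ell/20$. Its cardinality $m$ is of exact order $\ell^2$. For
$S\subset\mathscr L$, put $f_S:=n^{-1/2}\sum_{z\in S}e_z$. Since
$|e_z|\leq e^{(|x|+|y|)/2}$, we have $|f_S|\leq\delta:=mn^{-9/20}$.

The density $e^{f_S}/\int e^{f_S}=1+f_S+O(\delta^2)$ is TP$_2$, and its marginal
densities are $1+O(\delta^2)$. Its copula $C_S$ therefore has a TP$_2$ density
$c_S$. The marginal quantile functions move points by $O(\delta^2)$, and $f_S$ is
constant on the rectangles cut out by $O(\ell)$ lines. Hence $c_S-1-f_S$ is
$O(\delta)$ everywhere, and it is $O(\delta^2)$ outside a set of measure
$O(\ell\delta^2)$. So $n\int(c_S-1-f_S)^2\lesssim n\ell\delta^4\lesssim n^{-1/2}$.
It follows that, uniformly in $S$ and $S'$,
\[
n\int(c_S-1)(c_{S'}-1)=\sum_{z\in S,\,z'\in S'}K(z,z')+o(1).
\]
In particular, $nH^2(C_S)\geq|S|/5-o(1)$.

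Fix $\varepsilon\in(0,1)$. Let $S$ contain each point of $\mathscr L$ independently
with probability $s:=\varepsilon\ell/m$, and let $S'$ be an independent copy of $S$.
The likelihood ratio $L_n$ of the resulting mixture with respect to the null law
satisfies
\[
\EE_\Pi L_n^2=\EE\Big\{1+\int(c_S-1)(c_{S'}-1)\Big\}^n
\leq(1+o(1))\,\EE\exp\sum_{z\in S,\,z'\in S'}K(z,z').
\]
The sums $\sum_{z'\in S'}K(z,z')$ are bounded by $K_*$, and their total over
$z\in\mathscr L$ is at most $K_*|S'|$. Integrating first over $S$ and then over
$S'$, the last expectation is at most
\[
\EE\exp\{O(s|S'|)\}\leq\exp\{O(ms^2)\}=\exp\{O(\varepsilon^2)\}.
\]
The average power of a test of level $\alpha$ is therefore at most
$\alpha+O(\varepsilon)+o(1)$. Moreover, $|S|\geq\varepsilon\ell/2$ with probability
tending to one. If $\varepsilon$ is small enough and $n$ is large, some $S$ with
$|S|\geq\varepsilon\ell/2$ thus has power at most $\beta$. The theorem follows with
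$\gamma=\varepsilon/12$.
\epf

\begin{thebibliography}{}

\bibitem[Agresti and Coull(2002)]{AC}
Agresti, A. and Coull, B.~A. (2002). The analysis of contingency tables under
inequality constraints. {\em J. Statist. Plann. Inference}, {\bf 107}, 45--73.

\bibitem[Barbour {\em et~al.}(1992)]{BHJ}
Barbour, A.~D., Holst, L., and Janson, S. (1992). {\em Poisson Approximation}.
Oxford University Press, Oxford.

\bibitem[Berrett {\em et~al.}(2021)]{BKS}
Berrett, T.~B., Kontoyiannis, I., and Samworth, R.~J. (2021). Optimal rates for
independence testing via $U$-statistic permutation tests. {\em Ann. Statist.},
{\bf 49}, 2457--2490.

\bibitem[Bouzebda and Keziou(2008a)]{BKa}
Bouzebda, S. and Keziou, A. (2008a). A new test procedure of independence in copula
models via $\chi^2$-divergence. arXiv:0803.1572.

\bibitem[Bouzebda and Keziou(2008b)]{BKb}
Bouzebda, S. and Keziou, A. (2008b). A test of independence in some copula models.
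{\em Math. Methods Statist.}, {\bf 17}, 123--137.

\bibitem[Broniatowski and Keziou(2006)]{BrK}
Broniatowski, M. and Keziou, A. (2006). Minimization of $\phi$-divergences on sets
of signed measures. {\em Studia Sci. Math. Hungar.}, {\bf 43}, 403--442.

\bibitem[Carolan and Tebbs(2005)]{CT}
Carolan, C.~A. and Tebbs, J.~M. (2005). Nonparametric tests for and against
likelihood ratio ordering in the two-sample problem. {\em Biometrika}, {\bf 92},
159--171.

\bibitem[Christo and Michelen(2026)]{CM}
Christo, N. and Michelen, M. (2026). Comparability of random permutations in the
strong Bruhat order. arXiv:2602.16625.

\bibitem[Dardanoni and Forcina(1998)]{DF}
Dardanoni, V. and Forcina, A. (1998). A unified approach to likelihood inference on
stochastic orderings in a nonparametric context. {\em J. Amer. Statist. Assoc.},
{\bf 93}, 1112--1123.

\bibitem[Dykstra {\em et~al.}(1995)]{DKR}
Dykstra, R., Kochar, S., and Robertson, T. (1995). Inference for likelihood ratio
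ordering in the two-sample problem. {\em J. Amer. Statist. Assoc.}, {\bf 90},
1034--1040.

\bibitem[Fan {\em et~al.}(2001)]{FZZ}
Fan, J., Zhang, C., and Zhang, J. (2001). Generalized likelihood ratio statistics
and Wilks phenomenon. {\em Ann. Statist.}, {\bf 29}, 153--193.

\bibitem[Goldstein {\em et~al.}(2017)]{GNP}
Goldstein, L., Nourdin, I., and Peccati, G. (2017). Gaussian phase transitions and
conic intrinsic volumes: Steining the Steiner formula. {\em Ann. Appl. Probab.},
{\bf 27}, 1--47. arXiv:1411.6265.

\bibitem[Groeneboom and Pyke(1983)]{GP}
Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the
convex minorants of empirical distribution functions. {\em Ann. Probab.}, {\bf 11},
328--345.

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\em J. Amer. Statist. Assoc.}, {\bf 58}, 13--30.

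\bibitem[H\"utter {\em et~al.}(2020)]{HMRR}
H\"utter, J.-C., Mao, C., Rigollet, P., and Robeva, E. (2020). Optimal rates for
estimation of two-dimensional totally positive distributions. {\em Electron. J.
Stat.}, {\bf 14}, 2600--2652.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). {\em Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer, New York.

\bibitem[Joe(1997)]{Joe}
Joe, H. (1997). {\em Multivariate Models and Dependence Concepts}. Chapman \& Hall,
London.

\bibitem[Johnson {\em et~al.}(2020)]{JLL}
Johnson, J.~R., Leader, I., and Long, E. (2020). Correlation for permutations.
{\em J. Combin. Theory Ser. A}, {\bf 175}, 105260. arXiv:1909.03770.

\bibitem[M\"osching and D\"umbgen(2024)]{MD}
M\"osching, A. and D\"umbgen, L. (2024). Estimation of a likelihood ratio ordered
family of distributions. {\em Stat. Comput.}, {\bf 34}, 58. arXiv:2007.11521.

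\bibitem[Self and Liang(1987)]{SL}
Self, S.~G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood
estimators and likelihood ratio tests under nonstandard conditions. {\em J. Amer.
Statist. Assoc.}, {\bf 82}, 605--610.

\bibitem[Tusn\'ady(1977)]{Tus}
Tusn\'ady, G. (1977). A remark on the approximation of the sample df in the
multidimensional case. {\em Period. Math. Hungar.}, {\bf 8}, 53--55.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical
Processes}. Springer, New York.

\bibitem[Wei {\em et~al.}(2019)]{WWG}
Wei, Y., Wainwright, M.~J., and Guntuboyina, A. (2019). The geometry of hypothesis
testing over convex cones: generalized likelihood ratio tests and minimax radii.
{\em Ann. Statist.}, {\bf 47}, 994--1024.

\bibitem[Widman(1971)]{Wid}
Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems.
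{\em Manuscripta Math.}, {\bf 5}, 299--308.

\end{thebibliography}
\end{document}
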